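# Time Reversal and Steady-State Entropy for Fully Asymmetric Spherical Sherrington–Kirkpatrick Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the stationary, fully asymmetric spherical Sherrington–Kirkpatrick dynamics looks like when run backward. The couplings are independent Gaussians, the signal is uniform on the sphere, and the noise is constant and positive. We construct an explicit involution of the couplings and signal that preserves their joint law exactly in every dimension $N$. The reversed dynamics is close to the forward dynamics with the transformed disorder: on $[0,T]$ the expected relative entropy is at most $C(1+T)$, uniformly in $N$, although the entropy production rate is of order $N$. For the associated linear network, conditioned to be stable, the correspondence is exact.

The symmetry also yields a closed formula for the limiting log-determinant of the stationary covariance of a stable linear network with Ginibre couplings. From it we compute the entropy per spin of the spherical steady state at every positive temperature. This entropy is smaller, by an explicit amount, than the value suggested by the spectral representation of MacLaurin and Vilanova.

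## 1 Introduction

Asymmetric random couplings drive a system away from equilibrium. There is no Hamiltonian, the invariant measure is not explicit, and an observer who knows the couplings can read the direction of time from a short trajectory. The spherical model of Crisanti and Sompolinsky [6] is a basic example.

MacLaurin and Vilanova [13] added a random signal to this model and represented its large-$N$ limit by a chain of Gaussian replicas,

$$dz^p_t=(qx^p+\beta z^{p-1}_t-\lambda_t z^p_t)\,dt+\sigma_t\,dW^p_t,\qquad p\in\mathbb Z .$$

They diagonalized the chain using a frequency $\theta$ on the unit circle. In its steady state, $(z^p_t)$ is a centered Gaussian field, stationary in both indices, so its law is invariant under $(t,p)\mapsto(-t,-p)$. Run backward, the chain is therefore the same chain with each replica driven by its other neighbor.

In the finite system, $z^{p-1}$ represents the field generated by the coupling matrix $J$. This raises a question. *Is there a second coupling matrix that generates $z^{p+1}$, so that the reversed spin system is again an asymmetric Sherrington–Kirkpatrick system?* We show that there is. It is a nonlinear function of $J$, different from $J^\top$, and its entries are again exactly independent standard Gaussians.

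### Relation to previous work

Mean-field limits of these dynamics on bounded time intervals go back to [3, 6]. Garcés and Levis [10] analyze the stationary mean-field equations without signal. These descriptions follow a typical coordinate, whereas we study the joint law of all $N$ coordinates.

The reversed drift of a diffusion is classical [1]. So is the parametrization of a linear drift by a covariance and an antisymmetric matrix [11, 12]. For linear networks with Ginibre couplings, Fyodorov, Gudowska-Nowak, Nowak and Tarnowski [9] computed the entropy production rate. We have not found the invariance of the Ginibre law under time reversal in the literature. It is analogous to Burke's theorem for queues [5], and its algebra resembles the refactorizations of Moser and Veselov [16].

The stationary covariance of a continuous-time Ginibre network is poorly understood. Ferreira, Metz and Barucca [8] treat reversible ensembles. Zavatone-Veth [18] obtains a closed equation for the spectrum in discrete time, but finds an infinite hierarchy in continuous time. Feng [7] determines the large eigenvalues near instability. We evaluate the log-determinant throughout the stable phase. One step adapts an argument of Bourgade and Dubach [4] for eigenvector overlaps, which becomes available here because of the reversal symmetry.

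### Contribution of this paper

Our first result is the exact symmetry of the disorder. Our second transfers it to the nonlinear spherical diffusion, with an error that does not grow with $N$. We then use the symmetry to compute the covariance determinant and the entropy of the steady state.

Section 2 states the results and Section 3 discusses them. Section 4 proves the random matrix statements. Section 5 compares the spherical steady state with a Gaussian law, and Section 6 completes the proofs.

*Notation.* We write $|u|$ for the Euclidean norm, $\langle u,v\rangle=N^{-1}u\cdot v$, and $\|u\|=\langle u,u\rangle^{1/2}$. For matrices, $\|\cdot\|$ is the operator norm and $\tau=N^{-1}\operatorname{Tr}$. Relative entropy is $H(\cdot\,|\,\cdot)$. Constants $c,C>0$ depend only on the model parameters, and $C_T$ may also depend on $T$.

## 2 Outline of Model and Main Results

Fix $\beta,\sigma>0$ and $q\ge0$, and put $a=\sigma^2/2$. Let $J$ be an $N\times N$ matrix of iid $\mathcal N(0,1)$ entries, and set $M=\beta N^{-1/2}J$. Let $X$ be independent of $J$ and uniform on $\mathcal S^N=\{z:\|z\|=1\}$. With $\Pi_z=I-zz^\top/N$, the dynamics of [13] with constant noise is

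$$dZ_t=\Pi_{Z_t}(MZ_t+qX)\,dt-a\tfrac{N-1}{N}Z_t\,dt+\sigma\Pi_{Z_t}dW_t. \tag{2.1}$$

Its generator on the sphere is $\mathcal L=a\Delta+F\cdot\nabla$, where $F(z)=\Pi_z(Mz+qX)$. It has a unique invariant law $\mu$, with a smooth positive density relative to the uniform law $\omega$. Let $\mathbb Q_T^{J,X}$ be the stationary path law on $[0,T]$. A left arrow denotes time reversal.

Define $\kappa>0$, $\lambda$ and $r$ by

$$\frac{q^2}{\kappa^2}+\frac a\kappa=1,\qquad \lambda=\sqrt{\beta^2+\kappa^2},\qquad r=\frac{\lambda-\kappa}{\lambda+\kappa}. \tag{2.2}$$

Then $\lambda$ is the stationary value of the multiplier $\lambda_t$ in the replica chain. Given the signal, the stationary chain has spectral density

$$s(\theta)=\frac{a}{\lambda-\beta\cos\theta}.$$

Put $D=M-\lambda I$. We call $J$ *stable* if every eigenvalue of $D$ has negative real part. In that case the linear network

$$dU_t=(DU_t+qX)\,dt+\sigma\,dW_t \tag{2.3}$$

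has invariant law $\mathsf g=\mathcal N(m,\Sigma)$, where

$$m=-qD^{-1}X,\qquad D\Sigma+\Sigma D^\top=-2aI .$$

Define the *reversed disorder* $(\tilde J,\tilde X)$ by

$$\tilde D=\Sigma D^\top\Sigma^{-1},\qquad \tilde M=\beta N^{-1/2}\tilde J=\tilde D+\lambda I,\qquad \tilde X=\tilde DD^{-1}X. \tag{2.4}$$

For unstable $J$, put $(\tilde J,\tilde X)=(J,X)$.

**Theorem 2.1.** *For every $N$, and for any value of $\lambda>0$, the map $(J,X)\mapsto(\tilde J,\tilde X)$ is an involution, and*

$$(\tilde J,\tilde X)\overset{d}{=}(J,X).$$

*For stable $J$, it preserves $m$ and $\Sigma$, and the time reversal of the stationary process (2.3) is the stationary process with disorder $(\tilde J,\tilde X)$. In particular, the stationary law of (2.3), averaged over the disorder conditioned on stability, is exactly reversible.*

The spherical system inherits this symmetry up to a bounded error.

**Theorem 2.2.** *With $\lambda$ as in (2.2), there is $C=C(\beta,q,\sigma)$ such that, for all $N\ge3$ and $T>0$,*

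$$\mathbb E\,H\big(\overleftarrow{\mathbb Q}{}_T^{J,X}\,\big|\,\mathbb Q_T^{\tilde J,\tilde X}\big)\le C(1+T). \tag{2.5}$$

*Consequently the averaged law $\mathbb Q_T=\mathbb E\,\mathbb Q_T^{J,X}$ satisfies $H(\overleftarrow{\mathbb Q}_T|\mathbb Q_T)\le C(1+T)$. By contrast, as $N\to\infty$,*

$$\frac1{NT}H\big(\overleftarrow{\mathbb Q}{}_T^{J,X}\,\big|\,\mathbb Q_T^{J,X}\big)\longrightarrow\lambda-\kappa>0\quad\text{in probability}. \tag{2.6}$$

The next theorem concerns $\Sigma$ alone. By the *complex case* we mean that $J$ has iid standard complex Gaussian entries and that transposes are replaced by adjoints.

**Theorem 2.3.** *Let $\lambda>\beta$ be arbitrary, with $\kappa=\sqrt{\lambda^2-\beta^2}$ and $r=(\lambda-\kappa)/(\lambda+\kappa)$.*

*(i) In the complex case, let $z_1,\dots,z_N$ be the eigenvalues of $M$, and let $\phi(t)=\int_0^\infty\log(1+tx)e^{-x}dx$. Almost surely on the event of stability,*

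$$\mathbb E[\log\det\Sigma\mid z_1,\dots,z_N]=\sum_{k}\log\frac{a}{\lambda-\operatorname{Re}z_k}+\sum_{k<j}\phi\Big(\frac{\beta^2}{N|2\lambda-z_k-\bar z_j|^2}\Big). \tag{2.7}$$

*(ii) In both the real and the complex case, stability holds with probability tending to one, and*

$$\frac1N\log\det\Sigma\longrightarrow\log\frac{\sigma^2}{\lambda+\kappa}+\log(1+r)-r\quad\text{in probability}.$$

**Theorem 2.4.** *With the constants (2.2), the invariant law of (2.1) satisfies, in probability,*

$$\frac1NH(\mu\,|\,\omega)\longrightarrow\frac12\log\frac{\lambda+\kappa}{\sigma^2}+\frac12\big(r-\log(1+r)\big).$$

## 3 Discussion

**The direction of time.** By (2.6), each spin contributes a fixed amount of irreversibility. The rate agrees with the one found in [9] for the linear network. By (2.5), all but a bounded part of the total can be attributed to a different, equally likely disorder. This remains true on time windows long enough to estimate every coupling.

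**The reversed matrix is not the transpose.** The identities $\tilde D\Sigma=\Sigma D^\top$ and $\tilde D^\top\tilde D=D^\top D$ of Section 4 give

$$\tau\big((\tilde M-M^\top)\Sigma(\tilde M-M^\top)^\top\big)=\tau\big(\Sigma(MM^\top-M^\top M)\big).$$

If $\tilde J=J^\top$, then $\Sigma$ commutes with $D$, and $D$ is normal. Conversely, for stable normal $J$ we have $\tilde J=J^\top$. A Gaussian matrix with $N\geq2$ is almost surely not normal.

**What the spectral density misses.** Since $\frac1{2\pi}\int\log s(\theta)\,d\theta=\log\frac{\sigma^2}{\lambda+\kappa}$, Theorem 2.4 says that

$$\frac1NH(\mu\,|\,\omega)\longrightarrow-\frac1{4\pi}\int_{-\pi}^{\pi}\log s(\theta)\,d\theta+\frac12\big(r-\log(1+r)\big).$$

The first term is what one obtains by treating the replica frequencies as independent modes of the finite system. The second is strictly positive, and tends to $(1-\log2)/2$ as $\beta/\kappa\to\infty$. Without signal, the whole limit equals $\frac12\big(r-\log(1-r^2)\big)$.

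**Scope.** The proof of Theorem 2.1 applies to any density for $J$ that depends only on $\operatorname{Tr}JJ^\top$ and the spectrum. This includes the partially asymmetric Gaussian ensembles. We prove the other theorems only for independent Gaussian entries, and we do not prove a lower bound matching (2.5).

## 4 Proof of Theorems 2.1 and 2.3

In this section the matrices may be real or complex, and $*$ denotes the adjoint.

### 4.1 The involution

**Lemma 4.1.** *On stable matrices, $D\mapsto\tilde D=\Sigma D^*\Sigma^{-1}$ is an involution that preserves $\Sigma$ and Lebesgue measure. It commutes with unitary conjugation and sends the spectrum to its complex conjugate. The matrix $\tilde DD^{-1}$ is unitary, and $\operatorname{Tr}\tilde M\tilde M^*=\operatorname{Tr}MM^*$.*

*Proof.* The Lyapunov equation says that $S=D\Sigma+aI$ is skew-adjoint. Conversely, for any $\Sigma>0$ and skew-adjoint $S$, the matrix $D=(S-a)\Sigma^{-1}$ satisfies that equation, so it is stable by Lyapunov's theorem. Thus $(\Sigma,S)$ are global smooth coordinates on the stable matrices. Since $\Sigma D^*=-S-a$, the map $D\mapsto\tilde D$ is $S\mapsto-S$. Writing $P=\Sigma^{-1}$, we obtain

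$$D+\tilde D=-2aP,\qquad D-\tilde D=2SP,\qquad \tilde DD^{-1}=(a+S)(a-S)^{-1}. \tag{4.1}$$

The last matrix is a Cayley transform, hence unitary. Therefore $\tilde D^*\tilde D=D^*D$. Also $\tilde D$ is similar to $D^*$, which gives the statement on spectra. The quantity

$$\operatorname{Tr}MM^*=\operatorname{Tr}D^*D+2\lambda\operatorname{Re}\operatorname{Tr}D+N\lambda^2$$

is consequently preserved. Equivariance is clear from the definition.

For the Jacobian, differentiate $D\Sigma=S-a$ to get

$$(dD)\,\Sigma=dS-D\,d\Sigma .$$

The self-adjoint part of the right side is $-\frac12\mathcal A_D(d\Sigma)$, where $\mathcal A_D(Y)=DY+YD^*$ acts on self-adjoint matrices. The skew-adjoint part is $dS$ plus a linear function of $d\Sigma$. This system is block triangular. Hence Lebesgue measure in the coordinates $(\Sigma,S)$ has density equal to a function of $\Sigma$ times $|\det\mathcal A_D|$.

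Replacing $D$ by $D^*$ replaces $\mathcal A_D$ by its adjoint. Replacing $D$ by $GDG^{-1}$ conjugates $\mathcal A_D$ by $Y\mapsto GYG^*$. So $\det\mathcal A_{\tilde D}=\det\mathcal A_D$, and the density is even in $S$. ∎

*Proof of Theorem 2.1.* The Gaussian density of $J$ is a function of $\operatorname{Tr}MM^\top$, so Lemma 4.1 gives $\tilde J\overset d=J$. For stable $J$, the matrix $\tilde DD^{-1}$ is orthogonal. Hence $\tilde X$ is uniform conditionally on $J$, which proves the equality in law.

Applying the map twice returns $(J,X)$, and $\tilde D^{-1}\tilde X=D^{-1}X$ shows that $m$ is unchanged. The stationary covariance of (2.3) at lag $t\ge0$ is $e^{tD}\Sigma$. That of its reversal is $\Sigma e^{tD^\top}=e^{t\tilde D}\Sigma$. This identifies the reversed Gaussian process, and averaging gives the last assertion. ∎

### 4.2 A good event

**Lemma 4.2.** *Fix $\beta_1\in(\beta,\lambda)$ and put $\gamma=\lambda-\beta_1$. There is $K\geq1$ such that*

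$$\mathcal G=\{\|M^j\|\le K\beta_1^j\text{ for all }j\ge0\}$$

*satisfies $\mathbb P(\mathcal G^c)\le Ce^{-cN}$. On $\mathcal G$ we have $\|e^{tD}\|\le Ke^{-\gamma t}$ and $cI\le\Sigma\le CI$.*

*Proof.* The Bai–Yin theorem [2] states that $\limsup_N\|M^n\|\le(n+1)\beta^n$ almost surely, for each fixed $n$. Choose $n$ with $(n+2)\beta^n\le\beta_1^n$. The event $\|M\|\le3\beta$ fails with exponentially small probability. On it, $\|M^n\|$ is a $CN^{-1/2}$-Lipschitz function of $J$. Gaussian concentration, applied to a Lipschitz extension, gives $\|M^n\|\le\beta_1^n$ outside an event of probability $Ce^{-cN}$. Submultiplicativity yields $\mathcal G$.

The exponential series gives the bound on $e^{tD}$. The bounds on $\Sigma=\sigma^2\int_0^\infty e^{tD}e^{tD^*}dt$ follow, the lower one from $|e^{tD^*}v|\ge e^{-t\|D\|}|v|$. ∎

### 4.3 The determinant

*Proof of Theorem 2.3(i).* Label the eigenvalues in random order. We use the Schur decomposition of the complex Ginibre ensemble (see [4]). Up to unitary conjugation, $M$ is upper triangular with diagonal $(z_k)$. The entries above the diagonal are iid complex Gaussians of variance $v=\beta^2/N$, independent of the diagonal.

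Consider the lower right block starting at index $k$, and write it as

$$\begin{pmatrix}z_k&g\\0&M'\end{pmatrix}.$$

The last coordinates evolve autonomously, so the corresponding corner of $\Sigma$ solves the Lyapunov equation of this block. Write that corner as

$$\begin{pmatrix}x&b\Sigma'\\ \Sigma'b^*&\Sigma'\end{pmatrix}.$$

The off-diagonal part of the Lyapunov equation, multiplied on the right by $\Sigma'^{-1}$, reads

$$b\,(2\lambda-z_k-\tilde M')=g, \tag{4.2}$$

where $\tilde M'$ is the reversal of $M'$. The first diagonal entry of the equation is

$$2(\lambda-\operatorname{Re}z_k)\,x=2a+g\Sigma'b^*+b\Sigma'g^*.$$

Substitute (4.2), and use that $\Sigma'$ also solves the Lyapunov equation of $\tilde M'-\lambda$. This gives

$$x-b\Sigma'b^*=\frac{a\,(1+|b|^2)}{\lambda-\operatorname{Re}z_k}.$$

Denoting this row vector by $b^{(k)}$ and multiplying the Schur complements, we obtain

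$$\det\Sigma=\prod_{k=1}^N\frac{a\,(1+|b^{(k)}|^2)}{\lambda-\operatorname{Re}z_k}. \tag{4.3}$$

Now condition on the eigenvalues. Up to unitary conjugation, $M'$ is a Ginibre matrix of size $N-k$ and entry variance $v$, conditioned on its spectrum. By Lemma 4.1, so is $\tilde M'$, with the conjugate spectrum. This holds for Lebesgue-almost every stable spectrum, which suffices.

The vector $g$ is isotropic and independent of $M'$. To find the law of $|b|^2$, we may therefore take $\tilde M'$ upper triangular, with diagonal $(\bar z_j)_{j>k}$ and iid Gaussian entries $t_{ij}$ above it. Then (4.2) becomes

$$(2\lambda-z_k-\bar z_j)\,b_j=g_j+\sum_{i<j}b_it_{ij}.$$

Given the earlier columns, the right side is a complex Gaussian of variance $v(1+\sum_{i<j}|b_i|^2)$. As in [4], it follows that

$$1+|b^{(k)}|^2\overset d=\prod_{j>k}\Big(1+\frac{vE_j}{|2\lambda-z_k-\bar z_j|^2}\Big), \tag{4.4}$$

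with iid standard exponential variables $E_j$. Taking the expected logarithm of (4.3) proves (2.7). ∎

*Proof of Theorem 2.3(ii).* On $\mathcal G$, the series

$$\Sigma=\sigma^2\sum_{j,l\ge0}\binom{j+l}{j}(2\lambda)^{-j-l-1}M^jM^{*l} \tag{4.5}$$

converges uniformly in norm, and $cI\le\Sigma\le CI$. So $\tau(\log\Sigma)$ is uniformly approximated by normalized traces of fixed polynomials in $M$ and $M^*$. These traces have the same deterministic limits for real and complex entries, namely the moments of a circular element [15]. Hence $\tau(\log\Sigma)$ converges in probability to the same constant in both cases.

We identify the constant in the complex case. Restrict to the event $\max_k|z_k|\le\beta_1$, which contains $\mathcal G$. There (4.4) gives $\mathbb E[1+|b^{(k)}|^2\mid z_1,\dots,z_N]\le C$. By (4.3), the restricted variable $\tau(\log\Sigma)$ is bounded in $L^2$, so its mean converges to the constant.

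Put $\varepsilon=\beta/(2\lambda)$, and let $z,w$ be independent and uniform on the unit disk. By (2.7), the circular law, and $\phi(t)=t+O(t^2)$, the constant is

$$\log\frac a\lambda-\mathbb E\log(1-2\varepsilon\operatorname{Re}z)+\frac{\varepsilon^2}2\,\mathbb E|1-\varepsilon(z+\bar w)|^{-2}.$$

Let $c_n=\frac1{n+1}\binom{2n}n$. Then $\mathbb E(2\operatorname{Re}z)^{2n}=c_n$, and

$$\mathbb E|z+\bar w|^{2n-2}=\sum_{j=0}^{n-1}\frac{\binom{n-1}j^2}{(j+1)(n-j)}=\frac1{n^2}\binom{2n}{n-1}=\frac{c_n}n .$$

By rotation invariance, each of the last two terms of the constant equals $\sum_{n\ge1}c_n\varepsilon^{2n}/(2n)$.

The series $y(t)=\sum_{n\geq 0} c_nt^n$ satisfies $y=1+ty^2$. Differentiation then shows that $\sum_{n\ge1}c_nt^n/n=2\log y-(y-1)$. Finally, $y(\varepsilon^2)=2\lambda/(\lambda+\kappa)=1+r$. The constant is thus $\log(a/\lambda)+2\log(1+r)-r$, which is the stated value. ∎

## 5 The Steady State of the Spherical System

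From now on $J$ is real and (2.2) holds. In Lemma 4.2 we take $\beta_1=(\beta^2+a^2/4)^{1/2}$. This is less than $\lambda$ because $\kappa\ge a$. Our aim is to show that $\mu$ is close to $\mathsf g$.

### 5.1 The spectral kernel

For $u,v\ge0$, define

$$h(u,v)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-u(\lambda-\beta e^{i\theta})-v(\lambda-\beta e^{-i\theta})}d\theta=e^{-\lambda(u+v)}\sum_{j\ge0}\frac{(\beta^2uv)^j}{j!^2}.$$

This kernel is positive semidefinite and pointwise positive. On $\mathcal G$, let $\zeta$ be the smallest number such that, for all $u,v\ge0$,

$$|\langle e^{uD}X,e^{vD}X\rangle-h(u,v)|+|\tau(e^{uD^\top}e^{vD})-h(u,v)|\le\zeta e^{-\gamma(u+v)} .$$

Put $\delta=\zeta^2+N^{-1}$. Note that $\delta\le C$ on $\mathcal G$.

**Lemma 5.1.** $\mathbb E[\delta;\mathcal G]\le C/N$.

*Proof.* Let $f_0=X/\sqrt N,f_1,\dots,f_{N-1}$ be obtained from $X,MX,M^2X,\dots$ by Gram–Schmidt, and put $f_j=0$ for $j\ge N$. For $j<N$, the vector $Mf_j$ has law $\mathcal N(0,\beta^2I/N)$ conditionally on $X,Mf_0,\dots,Mf_{j-1}$. Its component orthogonal to $f_0,\dots,f_j$ is $\beta N^{-1/2}\chi_{N-j-1}f_{j+1}$. Hence

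$$\mathbb E|Mf_j-\beta f_{j+1}|^2\le C(j+1)/N\qquad\text{for all }j\geq0.$$

On $\mathcal G$, the identity $M^jf_0-\beta^jf_j=\sum_{i<j}\beta^iM^{j-1-i}(Mf_i-\beta f_{i+1})$ gives

$$|\langle M^jX,M^lX\rangle-\beta^{j+l}\mathbf 1_{j=l}|\le C\beta_1^{j+l}\Big((\beta/\beta_1)^{2N}+\sum_{i\ge0}(\beta/\beta_1)^i|Mf_i-\beta f_{i+1}|\Big).$$

The last factor has second moment at most $C/N$. Summing the exponential series bounds the first error in the definition of $\zeta$. Averaging over $X$, with $M$ fixed, bounds the second. ∎

### 5.2 A nonlinear renewal estimate

Define a symmetric measure on $[0,\infty)^2$ by

$$\nu(du,dv)=q^2h(u,v)\,du\,dv+\sigma^2h(u,u)\,du\,\delta_u(dv).$$

Its mass is $q^2/\kappa^2+a/\kappa=1$. Its marginal density is

$$k(u)=\sigma^2h(u,u)+q^2\lambda^{-1}e^{-\kappa^2u/\lambda}.$$

This is a mixture of exponentials with rates in a compact subset of $(0,\infty)$. Therefore $\bar k(u)=\int_u^\infty k$ satisfies $c\bar k\le k\le C\bar k$.

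For a positive function $\rho$, put

$$\Phi_t=\Big(\iint\rho_{t-u}\rho_{t-v}\,\nu(du,dv)\Big)^{1/2}.$$

Cauchy–Schwarz for the semidefinite form defined by $\nu$, and then for the measure $\nu$, gives

$$(k*\rho)_t\le\Phi_t\le(k*\rho^2)_t^{1/2}. \tag{5.1}$$

The following argument is in the spirit of the relative entropy method for renewal equations [14].

**Lemma 5.2.** *Fix $K_0$. There are $c,C>0$, and for each $T\ge1$ a number $\xi_T>0$, with the following property. Let $\rho$ be positive and continuous on $(-\infty,T]$, and equal to $1$ on $(-\infty,0]$. Let $0\le\epsilon\le K_0$ and $0\le\xi\le\xi_T$. Suppose that, for $0\le s\le t\le T$,*

*(a) $|\log(\rho_t/\rho_s)|\le K_0(1+t-s)$;*

*(b) $|\rho_t-\Phi_t|\le\epsilon_t:=\epsilon e^{-\gamma t}+\xi$;*

*(c) $\rho_t^2\ge\sigma^2\int_0^th(u,u)\rho_{t-u}^2\,du-\xi$.*

*Then $|\rho_t/\rho_s-1|\le C(\epsilon e^{-cs}+T\xi)$ for $0\le s\le t\le T$.*

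*Proof.* We take $\xi_T\le1/T$ and decrease it as needed. Let $c_*=1/\int\bar k$ and $\alpha_j=c_*\,\bar k*\rho^j$ for $j=1,2$. These are the first two moments of the past of $\rho$ under a probability density, and

$$\alpha_j'=c_*(\rho^j-k*\rho^j).$$

*Upper bound.* By (b) and (5.1), $\alpha_2'\le C\epsilon_t(1+\alpha_2)$. Thus $\alpha_2\le C$, and then $\rho\le C$.

*Lower bound.* Our choice of $\beta_1$ gives

$$\sigma^2\int_0^\infty h(u,u)e^{2\gamma u}du=\frac{a}{\sqrt{\beta_1^2-\beta^2}}=2.$$

Choose $\gamma_1\in(0,\gamma)$ and $L$ with $\sigma^2\int_0^Lh(u,u)e^{2\gamma_1u}du\ge3/2$. By (a), $\rho_te^{\gamma_1t}>c_0$ for $0\le t\le\min(L,T)$, where $c_0>0$ is a constant. At a first later time of equality, (c) would give $\xi\ge\frac12c_0^2e^{-2\gamma_1T}$. We exclude this by the choice of $\xi_T$.

Using (a) again, we get $\alpha_1(t)\ge c\rho_t\ge ce^{-\gamma_1t}$. Also $\alpha_1'\ge-c_*\epsilon_t$, by (b) and (5.1). Hence, for $t\ge t_1$,

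$$\alpha_1(t)\ge ce^{-\gamma_1t_1}-Ce^{-\gamma t_1}-CT\xi .$$

Choosing $t_1$ large and then $\xi_T$ small gives $\alpha_1\ge c$ on $[0,T]$. Now $\rho_t\ge c\alpha_1-\epsilon_t$, which bounds $\rho_t$ below after a fixed time. Before that time, use (a). Thus $c\le\rho\le C$.

*Decay of the variance.* Put $w=\alpha_2-\alpha_1^2$, so that $w(0)=0$ and

$$w'/c_*=\rho^2-k*\rho^2-2\alpha_1(\rho-k*\rho).$$

Since $k\le C\bar k$, the triangle inequality for the seminorm defined by $\nu$ gives $|\Phi-\alpha_1|\le Cw^{1/2}$. Replacing the current value $\rho_t$ by $\Phi_t$ therefore changes the right side by at most $C\epsilon_tw^{1/2}+\epsilon_t^2$. After the replacement it equals

$$-(k*\rho^2-\Phi^2)-2\alpha_1(\Phi-k*\rho)\le-c\big(k*\rho^2-(k*\rho)^2\big)\le-cw .$$

Here we used (5.1), the bounds $c\le\rho\le C$, and $k\ge c\bar k$.

It follows that $w'\le-cw+C\epsilon_t^2$, so $w^{1/2}\le C(\epsilon e^{-ct}+\xi)$. Finally,

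$$|\rho-\alpha_1|+|\alpha_1'|\le C(w^{1/2}+\epsilon_t).$$

Integrating from $s$ to $t$ and dividing by $\rho_s\ge c$ proves the claim. ∎

### 5.3 Comparison with the linear network

**Proposition 5.3.** *On $\mathcal G$, there is a coupling of $Z\sim\mu$ and $U\sim\mathsf g$ with $\mathbf E\|Z-U\|^2\le C\delta$. Here $\mathbf E$ is expectation with the disorder fixed.*

*Proof.* Take a stationary solution of (2.1) for $t\in\mathbb R$, together with its driving noise. Let $U$ be the stationary solution of (2.3) with the same noise. Put

$$\ell(z)=\langle z,D(z-m)\rangle+a .$$

Set $\rho_t=1$ for $t\le0$, and for $t\ge0$ set

$$\log\rho_t=\int_0^t\Big(\ell(Z_s)-\frac{\sigma^2}N\Big)ds+\sigma\int_0^t\langle Z_s,dW_s\rangle .$$

The function $\ell$ is bounded on the sphere, and the martingale is $\sigma N^{-1/2}$ times a standard Brownian motion. So $\sup_{t\le T}\rho_t$ has all moments bounded uniformly in $N$. Itô's formula gives

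$$d(\rho Z)=D(\rho Z)\,dt+\rho\,(qX\,dt+\sigma\,dW).$$

Consequently, for $t\ge0$,

$$\rho_tZ_t=e^{tD}(Z_0-U_0)+Y_t,\qquad Y_t=\int_{-\infty}^te^{(t-s)D}\rho_s(qX\,ds+\sigma\,dW_s). \tag{5.2}$$

*Step 1.* We claim that there is a random variable $\xi$, with $\mathbf E\xi^2\le C_T\delta$, such that on $[0,T]$ condition (c) of Lemma 5.2 holds and $|\,\|Y_t\|-\Phi_t|\le\xi$.

For $t_0\in\{0,-\infty\}$, let $n_t=\sigma\int_{t_0}^te^{(t-s)D}\rho_s\,dW_s$. Consider

$$\|n_t\|^2-\sigma^2\int_{t_0}^t\tau(e^{(t-s)D^\top}e^{(t-s)D})\rho_s^2\,ds,\qquad e^{\gamma u}\langle e^{uD}X,n_t\rangle,$$

and, when $t_0=0$, also $\langle e^{tD}Z_0,n_t\rangle$. Each has the form $\int_{t_0}^t\langle\psi(t,s),dW_s\rangle$. For the first, apply Itô's formula to $s\mapsto\|e^{(t-s)D}n_s\|^2$.

In each case $\psi$ is adapted in $s$. The $L^4$ norm of $\|\psi\|+\|\partial_t\psi\|$ is at most $C_Te^{-\gamma|s|}$ for $0\le t\le T$ and $t_0<s\le T$, uniformly in $u$. The quadratic variation in $s$ is $N^{-1}\int\|\psi\|^2ds$. Apply the Burkholder–Davis–Gundy inequality in $s$, and the bound $\sup|f|\le|f(0)|+\int|f'|$ in the parameter $t$. The supremum over $t\le T$ of each quantity then has $L^4$ norm at most $C_TN^{-1/2}$.

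Now expand $\|Y_t\|^2$. Replacing the matrix kernels by $h$ costs at most $C\zeta\sup_{t\leq T}\rho_t^2$. We obtain $\|Y_t\|^2=\Phi_t^2$, up to an error whose supremum has $L^2$ norm at most $C_T\delta^{1/2}$. With an error of the same size, the choice $t_0=0$ gives

$$\rho_t^2=\Big\|e^{tD}Z_0+q\int_0^te^{(t-s)D}X\rho_s\,ds\Big\|^2+\sigma^2\int_0^th(u,u)\rho_{t-u}^2\,du .$$

Since $\Phi_t\ge\bar k(T)>0$, the claim follows.

*Step 2.* Let $d^2=\mathbf E\|Z_0-U_0\|^2<\infty$. Consider the event that $\xi\le\xi_T$ and the martingale part of $\log\rho$ stays in $[-1,1]$ up to time $T$. On it, $\|U_0\|=\|Y_0\|\le2$. By (5.2), Lemma 5.2 applies with $\epsilon=K\|Z_0-U_0\|$ and a constant $K_0$ independent of $T$.

The complement contributes at most $C_T\delta$ to $\mathbf E(\rho_t/\rho_s-1)^2$. Indeed, the ratio is bounded by $C_T$ while the martingale stays in $[-1,1]$, so Chebyshev's inequality handles $\xi>\xi_T$. The martingale leaves this interval with probability exponentially small in $N$, and there we use Cauchy–Schwarz. Hence

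$$\|\rho_t/\rho_s-1\|_{L^2}\le Ce^{-cs}d+C_T\delta^{1/2},\qquad 0\le s\le t\le T. \tag{5.3}$$

*Step 3.* Subtracting the equations for $\rho Z$ and $U$ gives

$$Z_t-U_t=(1-\rho_t)Z_t+e^{tD}(Z_0-U_0)+\int_0^te^{(t-s)D}(\rho_s-1)(qX\,ds+\sigma\,dW_s).$$

Fix $t=t_*$ with $Ke^{-\gamma t_*}\le1/2$. Stationarity and the Itô isometry give

$$d\le C\sup_{u\le t_*}\|\rho_u-1\|_{L^2}.$$

By stationarity again, $\rho_u$ has the law of $\rho_{s+u}/\rho_s$. Thus (5.3), with $T=s+t_*$, yields $d\le Ce^{-cs}d+C_T\delta^{1/2}$. A sufficiently large fixed $s$ completes the proof. ∎

We will use the following consequence. Let $\varphi(z)=\langle z-m,Q(z-m)\rangle+\langle v,z-m\rangle$, with $\|Q\|,\|v\|\le C$. Then, on $\mathcal G$,

$$\int\big(\varphi-\tau(Q\Sigma)\big)^2d\mu\le C\delta. \tag{5.4}$$

Indeed, $\varphi(U)$ has mean $\tau(Q\Sigma)$ and variance $O(1/N)$. Moreover,

$$|\varphi(Z)-\varphi(U)|\le C(1+\|U\|)\|Z-U\|,$$

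and $\|U\|$ has Gaussian tails on the scale $N^{-1/2}$ above a constant.

## 6 Proof of Theorems 2.2 and 2.4

### 6.1 The reversed drift

Let $p=d\mu/d\omega$. The reversed stationary process has generator $a\Delta+F^\dagger\cdot\nabla$, where $F^\dagger=-F+2a\nabla\log p$ (see [1]). Let $\tilde F$ and $\tilde\mu$ be the drift and invariant law for the disorder $(\tilde J,\tilde X)$. By Girsanov's theorem,

$$H\big(\overleftarrow{\mathbb Q}{}_T^{J,X}\,\big|\,\mathbb Q_T^{\tilde J,\tilde X}\big)=H(\mu|\tilde\mu)+T\mathcal I,\qquad \mathcal I=\frac1{4a}\int|F^\dagger-\tilde F|^2d\mu. \tag{6.1}$$

For stable $J$, define

$$V(z)=\tfrac12(z-m)\cdot P(z-m),\qquad B(z)=SP(z-m),\qquad\tilde\ell(z)=\langle z,\tilde D(z-m)\rangle+a .$$

Let $\mu_V\propto e^{-V}\omega$ be the Gibbs measure on the sphere, and put $f=d\mu/d\mu_V$. From (4.1),

$$\langle z,B\rangle=\frac{\ell-\tilde\ell}2,\qquad\langle z,P(z-m)\rangle-1=-\frac{\ell+\tilde\ell}{2a}. \tag{6.2}$$

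**Lemma 6.1.** *For stable $J$ we have $F^\dagger-\tilde F=2a\nabla\log f$, and*

$$\mathcal I=a\int|\nabla\log f|^2d\mu=\int\Big(\langle z,SPm\rangle+\frac N{4a}(\ell^2-\tilde\ell^{\,2})\Big)d\mu .$$

*On $\mathcal G$, both $\mathcal I$ and $N\int(\ell^2+\tilde\ell^{\,2})\,d\mu$ are at most $CN\delta$.*

*Proof.* We have $F=\Pi_zD(z-m)$ and $\tilde F=\Pi_z\tilde D(z-m)$. Their sum is $-2a\Pi_zP(z-m)$ by (4.1). This proves the first identity.

The generator $\mathcal L$ is the sum of a generator that is symmetric for $\mu_V$ and the vector field $\Pi_zB\cdot\nabla$. Expanding $\int\mathcal L\log f\,d\mu=0$ and integrating by parts gives

$$a\int|\nabla\log f|^2d\mu=\int\mathcal Lf\,d\mu_V=\int\big(\Pi_zB\cdot P(z-m)-\operatorname{div}(\Pi_zB)\big)d\mu .$$

Antisymmetry of $S$ gives $B\cdot P(z-m)=0$ and $\operatorname{Tr}(SP)=0$. Therefore, on the sphere,

$$\Pi_zB\cdot P(z-m)=-N\langle z,B\rangle\langle z,P(z-m)\rangle,$$

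$$\operatorname{div}(\Pi_zB)=-\langle z,SPz\rangle-(N-1)\langle z,B\rangle .$$

Substituting (6.2) proves the second identity. Since $\tau(D\Sigma)=\tau(\tilde D\Sigma)=-a$ and $\|\tilde D\|=\|D\|$, the bounds follow from (5.4). ∎

### 6.2 Proof of Theorem 2.2

We first bound $H(\mu|\tilde\mu)$. Let $\mathsf P^\dagger_t$ and $\tilde{\mathsf P}_t$ be the semigroups with drifts $F^\dagger$ and $\tilde F$.

We use Wang's Harnack inequality [17]. Suppose that a diffusion $\Delta+G\cdot\nabla$ on a compact manifold satisfies $\mathrm{Ric}-\nabla G\ge-k_0$, with $k_0>0$. Then its semigroup satisfies, for $\varphi\ge0$,

$$(\mathsf P_t\varphi(z))^2\le\mathsf P_t\varphi^2(z')\exp\Big(\frac{k_0\operatorname{dist}(z,z')^2}{1-e^{-2k_0t}}\Big).$$

The sphere has nonnegative Ricci curvature, and $\|\nabla\tilde F\|\le2\|\tilde M\|+q$. Geodesic and Euclidean distances on the sphere are comparable by an absolute constant.

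Put $H_z=H(\mathsf P^\dagger_1(z,\cdot)\,|\,\tilde{\mathsf P}_1(z,\cdot))$. Girsanov's theorem gives $\int H_z\,d\mu\le\mathcal I$. For bounded $\varphi$, the entropy inequality and the Harnack inequality give

$$\mathsf P^\dagger_1\varphi(z)\le2H_z+2\log\tilde{\mathsf P}_1e^{\varphi/2}(z)\le2H_z+\log\tilde{\mathsf P}_1e^{\varphi}(z')+C(1+\|\tilde M\|)|z-z'|^2 .$$

Integrate over a coupling of $\mu$ and $\tilde\mu$. Use their invariance and Jensen's inequality, and then take the supremum over $\varphi$ in the variational formula for entropy. With $W_2$ the Euclidean Wasserstein distance, this yields

$$H(\mu|\tilde\mu)\le2\mathcal I+C(1+\|\tilde M\|)\,W_2(\mu,\tilde\mu)^2. \tag{6.3}$$

Suppose that both $J$ and $\tilde J$ lie in $\mathcal G$. The two disorders have the same Gaussian law $\mathsf g$. So Proposition 5.3 gives $W_2(\mu,\tilde\mu)^2\le CN(\delta+\tilde\delta)$, where $\tilde\delta$ is computed from $(\tilde J,\tilde X)$. By Theorem 2.1 and Lemmas 5.1 and 6.1, this event contributes at most $C(1+T)$ to the expectation of (6.1).

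Its complement has probability at most $Ce^{-cN}$. For every disorder, stationarity gives

$$a\int|\nabla\log p|^2d\mu=\int F\cdot\nabla\log p\,d\mu.$$

Hence $\mathcal I\le CN(1+\|M\|^2+\|\tilde M\|^2)$. Also $W_2(\mu,\tilde\mu)^2\le4N$. By (6.3) and Cauchy–Schwarz, the complement contributes at most $C(1+T)$ as well. This proves (2.5). The averaged bound follows from joint convexity of relative entropy and Theorem 2.1.

For (2.6), Girsanov's theorem gives the entropy production rate as $(4a)^{-1}\int|F^\dagger-F|^2d\mu$. On $\mathcal G$ we have

$$F^\dagger-F=(F^\dagger-\tilde F)-2\Pi_zB.$$

By Lemma 6.1, (6.2) and (5.4), the rate divided by $N$ is $a^{-1}\tau(SPS^\top)+O(\delta^{1/2})$. From (4.1), $SP=D+aP$ and $a\tau(P)=-\tau(D)$. Therefore

$$\tau(SPS^\top)=\tau(D\Sigma D^\top)+a\tau(D).$$

Now $\tau(D)\to-\lambda$. The series (4.5) and the limits $\tau(M^j(M^\top)^l)\to\beta^{2j}\mathbf 1_{j=l}$ give

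$$\tau(D\Sigma D^\top)\to\frac1{2\pi}\int_{-\pi}^\pi|\lambda-\beta e^{i\theta}|^2s(\theta)\,d\theta=a(2\lambda-\kappa).$$

This proves (2.6). ∎

### 6.3 Proof of Theorem 2.4

Work on $\mathcal G$, with $N\ge3$. Let $Z\sim\mu$, and let $R=\chi_N/\sqrt N$ be independent of $Z$. Denote the law of $RZ$ by $\hat\mu$. Its density relative to $\mathsf g_0=\mathcal N(0,I)$ is $p(y/\|y\|)$. Thus $H(\hat\mu|\mathsf g_0)=H(\mu|\omega)$, and

$$H(\mu|\omega)=H(\hat\mu|\mathsf g)+\mathbf E\big[\tfrac12|RZ|^2-V(RZ)\big]-\tfrac12\log\det\Sigma. \tag{6.4}$$

We have $\mathbf E(R-1)^2+\mathbf E(R^{-1}-1)^2\le C/N$. Together with (5.4), this shows that the middle term of (6.4) is $O(N\delta^{1/2})$.

For the first term, we compute at $y=Rz$:

$$\nabla\log\frac{d\hat\mu}{d\mathsf g}=R^{-1}\big(\nabla\log f-\Pi_zP(z-m)\big)-Rz+P(Rz-m).$$

By (6.2), this equals

$$R^{-1}\nabla\log f-\frac{\ell+\tilde\ell}{2a}\,z,$$

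up to a vector of length at most $C\sqrt N\,(|R-1|+|R^{-1}-1|)$. Lemma 6.1 bounds its mean square by $CN\delta$. Since $\Sigma\le CI$, the Gaussian logarithmic Sobolev inequality gives $H(\hat\mu|\mathsf g)\le CN\delta$.

We conclude that, on $\mathcal G$,

$$\frac1NH(\mu|\omega)=-\frac1{2N}\log\det\Sigma+O(\delta^{1/2}).$$

Lemmas 4.2 and 5.1 and Theorem 2.3(ii) complete the proof. ∎
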